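# A sharp quarter-derivative threshold for nearest neighbour classifiers under a non-Gaussian signal-plus-noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-nearest neighbour ($k$-NN) classifier for observations $X=S+W$ in a Hilbert space. The signal $S$ has smoothness $\beta$ and an otherwise arbitrary distribution. The independent noise $W$ has covariance eigenvalues of order $j^{-1-2\alpha}$ and i.i.d. scores, which need only a fourth moment and three points of support. We prove that when $\beta>\alpha-1/4$, the classifier fails for every signal distribution. There is a noiseless labelling on which its limiting error is close to one for all $k=o(n)$, and another on which no choice of $k$ does appreciably better than guessing. This covers every semimartingale observed with independent Brownian noise. The constant $1/4$ is sharp for every such noise. When $0\le\beta<\alpha-1/4$, we construct a signal for which the classifier, with $k$ chosen by validation, is consistent for all label distributions. Finally, with no signal and no condition on the support, we prove that consistency for all label distributions holds if and only if the scores are symmetric random signs.

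## 1. Introduction

Growth curves, spectra, sensor recordings and price paths are naturally treated as elements of a function space. The $k$-NN classifier is a standard method for such data because it requires only a distance. Its classical guarantees, however, rest on the geometry of finite-dimensional spaces.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $X$ takes values in a separable Hilbert space $\mathcal H$ and $Y\in\{0,1\}$. Write $\mu$ for the law of $X$, put $\eta(x)=P(Y=1\mid X=x)$, and let $e^*$ be the Bayes error. Let $\hat Y_{n,k}$ be the majority label among the $k$ observations nearest to $X$, with tied votes broken arbitrarily. The classifier is *consistent* if

$$P(\hat Y_{n,k_n}\ne Y)\longrightarrow e^*\quad\text{as }n\to\infty .$$

Stone (1977) proved that in Euclidean space this holds for all $(\mu,\eta)$ whenever $k_n\to\infty$ and $k_n/n\to0$. Cérou and Guyader (2006) showed that his theorem does not extend to Hilbert space. Collins et al. (2020) and Pestov (2026) related universal consistency to the Nagata dimension, and the latter completed the characterization of the complete separable metric spaces in which it holds. Other learning rules are consistent in every separable metric space (Hanneke et al., 2021), so the difficulty lies with the nearest neighbour method itself.

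### 1.1. The differentiation property and the known counterexamples

Let $B(x,r)$ denote a closed ball. The main sufficient condition for consistency is

$$\frac1{\mu(B(x,r))}\int_{B(x,r)}\eta\,d\mu\longrightarrow\eta(x)\quad\text{as }r\to0,\text{ for $\mu$-a.e. }x. \tag{1.1}$$

It is due to Cérou and Guyader (2006), in the corrected form given by Pestov (2026). See Györfi et al. (2026) for regression. The condition holds for continuous $\eta$, which Baíllo et al. (2011) used for certain Gaussian models. It holds for every $\eta$ when $\mu$ is Gaussian with very rapidly decreasing eigenvalues (Tišer, 1988).

In the other direction, Preiss (1981) constructed a Gaussian measure for which (1.1) can fail. Preiss, Riss and Tišer (2021) constructed one with a set of positive measure whose density is zero uniformly over all centres. This is the closest earlier result to ours. Two recent preprints (arXiv:2612.15441 and arXiv:2612.20851) also study differentiation in infinite dimensions, as far as we know for Gaussian measures. We claim no priority for the special case in which $X$ is Gaussian.

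These counterexamples are Gaussian or are built for the purpose. They leave open whether the failure occurs in the non-Gaussian models used for functional data, such as jump processes, stochastic volatility models and expansions with non-Gaussian scores. They also leave open whether tuning $k$ repairs it in those models.

### 1.2. Contributions

We answer these questions for $X=S+W$, where the noise $W$ has smoothness $\alpha$ and the signal $S$ has smoothness $\beta$.

(i) When $\beta>\alpha-1/4$, there is a set of arbitrarily small probability that fills almost all of every small ball around almost every point (Theorem 4.2). This holds for every signal distribution.

(ii) Consequently, the $k$-NN classifier is inconsistent however $k$ is chosen (Theorem 5.1). Brownian noise of any amplitude has this effect on every independent semimartingale. Fractional Brownian noise with Hurst index below $1/4$ has it on every independent signal (Corollary 6.1).

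(iii) When $0\le\beta<\alpha-1/4$, there is a signal for which a suitable sequence $k_n$ is consistent for every $\eta$ (Theorem 7.4). So the threshold is sharp, and it does not depend on the score distribution.

(iv) When $S=0$, symmetric random signs are the only scores for which the classifier is consistent for every $\eta$ (Theorem 8.1).

The mechanism behind (i) is *hubness*: a few observations are the neighbours of most others. It was studied in high dimensions by Radovanović et al. (2010) and for functional data by Hörmann and Strenger (2025).

Section 2 states the model. Section 3 describes the noise inside a small ball, and Sections 4 and 5 derive the hubs and the inconsistency. Section 6 gives examples. Section 7 proves sharpness, Section 8 treats the case $S=0$, and Section 9 lists what remains open. Standard tools are collected in Appendix A.

## 2. Notation and assumptions

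### 2.1. Notation

Fix an orthonormal basis $(h_j)_{j\ge1}$ of $\mathcal H$. Write $x_j=\langle x,h_j\rangle$ and $\|x\|_\beta^2=\sum_jj^{2\beta}x_j^2$. The model is

$$X=S+W,\qquad W=\sum_{j\ge1}\sqrt{\lambda_j}\,z_jh_j .$$

We denote the law of $W$ by $\gamma$, and regard the score $z_j=w_j/\sqrt{\lambda_j}$ as a function of $w\in\mathcal H$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. Assumptions

**(A1)** The scores $z_j$ are i.i.d. with a law $\nu$ that has mean zero, variance one and a finite fourth moment.

**(A2)** The sequence $(\lambda_j)$ is non-increasing, and $cj^{-1-2\alpha}\le\lambda_j\le Cj^{-1-2\alpha}$ for some $\alpha>0$.

**(A3)** The support of $\nu$ contains at least three points.

**(S)** The signal $S$ is independent of $W$, and $\|S\|_\beta<\infty$ almost surely, where $\beta\ge0$.

The law $\nu$ may be discrete or singular. No moment or independence condition is placed on the coordinates of $S$, and for $\beta=0$ the signal is any random element of $\mathcal H$ independent of $W$. By (A2), $\|W\|_{\beta'}<\infty$ almost surely for every $\beta'<\alpha$.

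**Lemma 2.1.** *Under (A1)–(A3) and (S), the distribution of $\|X-x\|$ has no atoms, for every $x\in\mathcal H$.*

*Proof.* Condition on $S$ and put $y=x-S$. The terms of $\sum_j(\sqrt{\lambda_j}z_j-y_j)^2$ are independent, and each takes a given value for at most two values of $z_j$. By (A3), their largest atoms are bounded away from one. Apply Lévy's theorem (Appendix A.1). ∎

Distance ties therefore have probability zero. Define the rank and the ball of mass $p$ by

$$R(x,x')=\mu\{B(x,\|x'-x\|)\},\qquad B_p(x)=\{x':R(x,x')\le p\}.$$

Then $R(x,X)$ is uniform on $[0,1]$ and $\mu(B_p(x))=p$. For $x$ in the support of $\mu$, the radius of $B_p(x)$ tends to zero with $p$.

## 3. The noise inside a small ball

A neighbour of $x$ whose signal is $s$ has its noise in the ball $B(x-s,r)$. Since the signal is arbitrary, we need estimates that are uniform in the centre. Throughout this section we assume (A1) and (A2).

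We first remove the parts of the real line on which $\nu$ is very thin.

**Lemma 3.1.** *For $0<\varepsilon\le1/2$ there are constants $M_0,c_0>0$ and Borel sets $K_j\subset[-M_0\sqrt j,M_0\sqrt j]$ such that $\sum_j\nu(K_j^c)\le\varepsilon$ and*

$$\nu(K_j\cap[z-\delta,z+\delta])\ge c_0\delta^2/j^2\qquad(z\in K_j,\ 0<\delta\le1). \tag{3.1}$$

*Proof.* Take $M_0=\sqrt{2/\varepsilon}$, so that $\sum_j\nu(z^2>M_0^2j)\le\varepsilon/2$. Fix $j$ and start from $[-M_0\sqrt j,M_0\sqrt j]$. To each half-open dyadic interval $I$ of length at most one that meets this set, assign the quota $\kappa|I|^2/j^2$, where $\kappa=\varepsilon/(48M_0)$. At most $4M_0\sqrt j\,2^l$ of these intervals have length $2^{-l}$. The quotas therefore sum to at most $8M_0\kappa j^{-3/2}$.

Visit the intervals in a sequence in which each occurs infinitely often. At a visit to $I$, delete $I$ from the current set if the mass of the current set inside $I$ is below the quota. Let $K_j$ be the intersection of the successive sets.

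Each interval causes a loss at most once. Summed over $j$, the deleted mass is at most $24M_0\kappa=\varepsilon/2$. If $I$ meets $K_j$, it was never deleted, so $\nu(K_j\cap I)$ is at least its quota by continuity from above. Choosing $I\ni z$ with $\delta/2<|I|\le\delta$ gives (3.1). ∎

Put $\mathcal K=\{w:z_j\in K_j\text{ for all }j\}$ and $\gamma^\circ=\gamma(\cdot\mid\mathcal K)$. For $t\ge0$ and $y\in\mathcal H$, define the probability measure

$$Q_{t,y}(dw)=Z_{t,y}^{-1}e^{-t\|w-y\|^2}\gamma^\circ(dw).$$

The scores are independent under $Q_{t,y}$. Describing a close match by such an exponential tilt is classical in lossy source coding (Dembo and Kontoyiannis, 2002). The next lemma shows that the description loses only a polynomial factor, uniformly in the centre.

**Lemma 3.2.** *For each $M$ there is $C$ with the following property. If $\|y\|\le M$, $t\ge2$ and $Q_{t,y}(B(y,r))=1/2$, then for every Borel set $F$,*

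$$\gamma^\circ(F\mid B(y,r))\le t^C\,Q_{t,y}(F).$$

*Proof.* Write $Q=Q_{t,y}$, $B=B(y,r)$, $\xi_j(z)=t(\sqrt{\lambda_j}z-y_j)^2$ and $m_j=\inf_{K_j}\xi_j$.

*Step 1.* For $|z|\le M_0\sqrt j$ we have $\sqrt{\lambda_j}|z|\le Cj^{-\alpha}$, so $\xi_j$ is $Ct$-Lipschitz there. Apply (3.1) with $\delta=1/t$ at a point of $K_j$ where $\xi_j\le m_j+1$. This gives $\int_{K_j}e^{-(\xi_j-m_j)}d\nu\ge c/(tj)^2$. Hence

$$Q(\xi_j>m_j+L)\le C(tj)^2e^{-L}.$$

*Step 2.* Let $N=\lceil t^{1/\alpha}\rceil$. For $j>N$ we have $|\xi_j-ty_j^2|\le Ctj^{-\alpha}\le C$ on $K_j$. The law of $z_j$ under $Q$ thus has density at most $C$ with respect to $\nu$. Writing $w_{>N}$ for the part of $w$ beyond coordinate $N$, we obtain $E_Q\|w_{>N}\|^2\le CN^{-2\alpha}\le Ct^{-2}$. Therefore

$$\Xi=\sum_{j>N}(\xi_j-ty_j^2)=t\|w_{>N}\|^2-2t\langle w_{>N},y\rangle$$

satisfies $E_Q|\Xi|\le C$.

Call $w$ *regular* if $|\Xi|\le L/2$ and $\xi_j\le m_j+L$ for all $j\le N$. Take $L=C'\log t$ with $C'$ large. The probability that $w$ is not regular is then at most $Ct^2N^3e^{-L}+C/L\le1/16$.

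*Step 3.* We use a hybrid argument. Let $w,w'$ be independent with law $Q$. For $0\le i\le N$, obtain $w^{(i)}$ from $w$ by taking its first $i$ coordinates from $w'$, and put $w^{(N+1)}=w'$. Every $w^{(i)}$ has law $Q$.

With probability at least $1/4-1/8$, both $w$ and $w'$ are regular, $w\in B$ and $w'\notin B$. On this event, consecutive values of $t\|w^{(i)}-y\|^2$ differ by at most $L$. Some $w^{(i)}$ with $i\le N$ must then lie in the shell

$$B'=\{w:\ tr^2-L\le t\|w-y\|^2\le tr^2\}.$$

A union bound gives $Q(B')\ge1/\{8(N+1)\}$.

*Step 4.* By the definition of $Q$,

$$\gamma^\circ(B)\ge Z_{t,y}e^{tr^2-L}Q(B'),\qquad \gamma^\circ(F\cap B)\le Z_{t,y}e^{tr^2}Q(F).$$

The ratio is at most $8(N+1)e^LQ(F)\le t^CQ(F)$. ∎

Now assume (A3) as well. The functions $1,z,z^2$ are linearly independent in $L^2(\nu)$ after restriction to a sufficiently large bounded interval. Hence there is a bounded function $\phi$, vanishing outside that interval, such that

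$$\int\phi\,d\nu=0,\qquad\int z\phi\,d\nu=0,\qquad\int z^2\phi\,d\nu=1. \tag{3.2}$$

**Lemma 3.3.** *There are $\delta_0,C>0$, depending only on $\nu$ and $\phi$, such that $0<t\lambda_j\le\delta_0$ implies*

$$E_{Q_{t,y}}\phi(z_j)\le-\frac{t\lambda_j}4+Ct^2\lambda_jy_j^2+C\nu(K_j^c).$$

*Proof.* Put $a=t\lambda_j$ and $b=2t\sqrt{\lambda_j}y_j$, and take $\delta_0\le1$. If $|b|>1$, the claim follows from the boundedness of $\phi$. Suppose that $|b|\le1$. The expectation equals $I_1/I_0$, where

$$I_1=\int_{K_j}\phi(z)e^{-az^2+bz}d\nu,\qquad I_0=\int_{K_j}e^{-az^2+bz}d\nu .$$

Taylor's formula on the support of $\phi$, together with (3.2), gives for small $\delta_0$

$$I_1\le-a+C\{a^2+b^2+\nu(K_j^c)\}\le-a/2+C\{b^2+\nu(K_j^c)\}.$$

Since $\nu(K_j\cap[-2,2])\ge1/4$, we have $I_0\ge e^{-6}/4$. Also $I_0\le e^{b^2/(4a)}$. If $b^2\le2a$, then $I_0\le2$ and $-a/(2I_0)\le-a/4$. If $b^2>2a$, then $-a/(2I_0)\le0\le-a/4+b^2/8$. The claim follows in both cases. ∎

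**Remark 3.4.** The negative term comes from the squared norm of the neighbour's own noise. The centre enters only through an inner product, whose first-order effect is removed by (3.2). The first effect dominates wherever $ty_j^2$ is small on average.

## 4. The hub theorem

### 4.1. Uniformly vanishing density of typical noise

**Theorem 4.1.** *Assume (A1)–(A3), $\beta\ge0$ and $\beta>\alpha-1/4$. For every $\varepsilon>0$ there is a Borel set $\mathcal T$ with $\gamma(\mathcal T)\ge1-\varepsilon$ such that, for every $M$,*

$$\lim_{r\to0}\ \sup_{\|y\|_\beta\le M}\frac{\gamma(\mathcal T\cap B(y,r))}{\gamma(B(y,r))}=0,$$

*where $0/0=0$.*

*Proof.* We may take $\varepsilon<1$. Lowering $\beta$ enlarges the set of centres, so we may also assume $\beta<\alpha$. Choose $q$ with

$$\tfrac12+2\alpha<q<1+2\beta, \tag{4.1}$$

and define $\theta>0$ by $q-2\alpha=\frac12+2\theta$.

*Step 1.* Let $T_D=\sum_{D<j\le2D}\phi(z_j)$. Hoeffding's inequality gives $\gamma(T_D<-D^{1/2+\theta})\le\exp(-cD^{2\theta})$, which is summable in $D$. Apply Lemma 3.1 with $\varepsilon/2$ and put

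$$\mathcal T=\mathcal K\cap\{T_D\ge-D^{1/2+\theta}\text{ for all }D\ge D_0\}.$$

For large $D_0$, we have $\gamma(\mathcal T)\ge1-\varepsilon$.

*Step 2.* Let $\|y\|_\beta\le M$ and $D=\lceil t^{1/q}\rceil$. For $j>D$ we have $t\lambda_j\le CD^{q-1-2\alpha}$, which tends to zero as $t\to\infty$. Also $\sum_{j>D}y_j^2\le M^2D^{-2\beta}$. Summing Lemma 3.3 gives, for large $t$,

$$E_{Q_{t,y}}T_D\le-tD^{-2\alpha}\bigl(c-CM^2tD^{-1-2\beta}\bigr)+C\le-c'D^{1/2+2\theta}.$$

The last inequality uses $q<1+2\beta$. By Hoeffding's inequality under $Q_{t,y}$,

$$Q_{t,y}(\mathcal T)\le\exp(-ct^{4\theta/q}) \tag{4.2}$$

for all large $t$, uniformly in $y$.

*Step 3.* Put $\omega(r)=\sup_y\gamma^\circ(B(y,r))$. For independent $w,w'$ with law $\gamma^\circ$, we have $\omega(r)^2\le P(\|w-w'\|\le2r)$. This tends to zero with $r$ because $\gamma^\circ$ has no atoms.

Let $r$ be so small that $\omega(r)<1/2$, and write $B=B(y,r)$. If $\gamma^\circ(B)=0$, the ratio in the theorem is zero. Otherwise $t\mapsto Q_{t,y}(B)$ is continuous and is below $1/2$ at $t=0$. It tends to one as $t\to\infty$, since

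$$\frac{Q_{t,y}(B^c)}{Q_{t,y}(B)}\le\frac1{\gamma^\circ(B)}\int_{B^c}e^{-t(\|w-y\|^2-r^2)}\gamma^\circ(dw)\longrightarrow0 .$$

Choose $t$ with $Q_{t,y}(B)=1/2$. Jensen's inequality gives $Z_{t,y}\ge e^{-Ct}$, so $1/2\le e^{Ct}\omega(r)$. Thus $t\to\infty$ as $r\to0$, uniformly in $y$. Lemma 3.2 and (4.2) now yield

$$\frac{\gamma(\mathcal T\cap B)}{\gamma(B)}\le\gamma^\circ(\mathcal T\mid B)\le t^C\exp(-ct^{4\theta/q})\longrightarrow0 .\qquad∎$$

### 4.2. Adding an arbitrary signal

The noise is not observed, so we must turn $\mathcal T$ into a set of observations.

**Theorem 4.2.** *Assume (A1)–(A3) and (S) with $\beta>\alpha-1/4$. For every $\varepsilon>0$ there is a Borel set $A$ with $\mu(A)\le\varepsilon$ such that*

$$\lim_{r\to0}\frac{\mu(A\cap B(x,r))}{\mu(B(x,r))}=1\quad\text{for $\mu$-a.e. }x. \tag{4.3}$$

*Proof.* Again we may assume $\beta<\alpha$, so that $\|X\|_\beta<\infty$ almost surely. Choose $M$, and $\mathcal T$ from Theorem 4.1, so that the event $\Omega_0=\{\|S\|_\beta\le M,\ W\in\mathcal T\}$ has probability at least $1-\varepsilon/2$. Put

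$$g(x)=P(\Omega_0\mid X=x),\qquad A=\{g<1/2\}.$$

Markov's inequality gives $\mu(A)\le\varepsilon$.

Let $x$ lie in the support of $\mu$ and satisfy $\|x\|_\beta<\infty$. By independence,

$$\mu(B(x,r)\setminus A)\le2\int_{B(x,r)}g\,d\mu=2E\bigl[\mathbf 1\{\|S\|_\beta\le M\}\,\gamma(\mathcal T\cap B(x-S,r))\bigr].$$

The centres here satisfy $\|x-S\|_\beta\le\|x\|_\beta+M$. By Theorem 4.1, the right-hand side is at most $o(1)\,E\gamma(B(x-S,r))=o(1)\,\mu(B(x,r))$. ∎

## 5. The inconsistency for every choice of $k$

**Theorem 5.1.** *Assume (A1)–(A3) and (S) with $\beta>\alpha-1/4$, and let $\varepsilon>0$.*

*(a) There is a labelling $Y=\mathbf 1_A(X)$ such that, for every sequence $k_n=o(n)$,*

$$\liminf_{n\to\infty}P(\hat Y_{n,k}\ne Y\text{ for all }k\le k_n)\ge1-\varepsilon .$$

*(b) There is a labelling $Y=\mathbf 1_{A'}(X)$ such that*

$$\liminf_{n\to\infty}P(\hat Y_{n,k}\ne Y\text{ for all }k\le n)\ge\tfrac12-\varepsilon .$$

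*In both cases $e^*=0$.*

*Proof.* We may assume $\varepsilon<1/10$. Take $A$ from Theorem 4.2.

*Step 1.* Fix $x$ and a small $\delta>0$, and suppose that

$$\mu(B_p(x)\setminus A)\le\delta p\quad\text{for all }p\le p_0. \tag{5.1}$$

For $k\le np_0\sqrt\delta$, put $p=k/(n\sqrt\delta)$. The number of observations in $B_p(x)$ is binomial with mean $k/\sqrt\delta$. The number in $B_p(x)\setminus A$ is binomial with mean at most $k\sqrt\delta$.

If the first number is at least $k$ and the second is below $k/2$, a strict majority of the $k$ nearest neighbours lie in $A$. By the Chernoff bounds, the probability that this fails for some $k\le np_0\sqrt\delta$ is at most

$$\psi(\delta)=\sum_{k\ge1}\Bigl\{e^{-k/(8\sqrt\delta)}+(2e\sqrt\delta)^{k/2}\Bigr\},$$

and $\psi(\delta)\to0$ as $\delta\to0$.

*Step 2.* By (4.3), for almost every $x$ and every $\delta$, condition (5.1) holds for some $p_0>0$. For $Y=\mathbf 1_A(X)$, dominated convergence gives $P(\hat Y_{n,k}=1\text{ for all }k\le k_n)\to1$. Since $P(Y=0)\ge1-\varepsilon$, this proves (a).

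*Step 3.* Choose $\delta$ with $\psi(\delta)\le\varepsilon$. Then choose $p_0$ so that (5.1) holds outside a set of $x$ of measure at most $\varepsilon$, and put $p_1=p_0\sqrt\delta/2$.

Since $\mu$ has no atoms, there is a Borel function $\upsilon$ with $\upsilon(X)$ uniform on $[0,1]$. Let $O_m$ be the set on which the fractional part of $m\upsilon$ is at most $1/2+\varepsilon$. For every Borel set $F$,

$$\mu(O_m\cap F)\to(\tfrac12+\varepsilon)\mu(F)\quad\text{as }m\to\infty .$$

Indeed, the image of $\mu|_F$ under $\upsilon$ has a density, which can be approximated in $L^1$ by step functions. For $F=B_p(x)$ the convergence is uniform in $p$, because both sides are 1-Lipschitz in $p$. We can therefore fix $m$ such that, outside a set of $x$ of measure at most $\varepsilon$,

$$\mu(O_m\cap B_p(x))\ge(1+\varepsilon)p/2\quad\text{for all }p\in[p_1,1]. \tag{5.2}$$

Let $x$ satisfy (5.2). By the Glivenko–Cantelli theorem, the rank of its $k$th neighbour is $k/n+o(1)$ uniformly in $k$, and the empirical measure of $O_m\cap B_p(x)$ converges uniformly in $p$. With probability tending to one, a strict majority of the $k$ nearest neighbours thus lie in $O_m$ for all $k\ge2p_1n$.

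Put $A'=A\cup O_m$. Step 1 covers all smaller $k$, so

$$\liminf_nP(\hat Y_{n,k}=1\text{ for all }k\le n)\ge1-3\varepsilon .$$

Since $P(Y=0)\ge1/2-2\varepsilon$, we obtain (b) after replacing $\varepsilon$ by $\varepsilon/5$. ∎

**Remark 5.2.** Part (b) applies to cross-validation and to rules that choose $k$ separately at each test point. The proof uses only (4.3) and the absence of distance ties.

## 6. Examples

**Corollary 6.1.** *Let $\mathcal H=L^2[0,1]$ and let $S$ be independent of $W$. The conclusions of Theorem 5.1 hold in each of the following cases.*

*(a) $W$ is a non-zero multiple of Brownian motion and $S$ is any semimartingale.*

*(b) $W$ is a non-zero multiple of fractional Brownian motion with Hurst index $H<1/4$, and $S$ is any random element of $L^2[0,1]$.*

*Proof.* (a) The Karhunen–Loève expansion has $\alpha=1/2$ and $h_j(u)=\sqrt2\sin\{(j-\frac12)\pi u\}$. Put $H_j(u)=\int_u^1h_j$, so that $|H_j|\le1/j$. Write $S=S(0)+M+V$, where $M$ is a locally square-integrable martingale, $V$ has finite variation, and both start at zero. Integration by parts gives

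$$S_j=H_j(0)S(0)+\int_0^1H_j\,dM+\int_0^1H_j\,dV .$$

The first and last terms are almost surely $O(1/j)$. After localization, the middle term has second moment $O(j^{-2})$. Hence (S) holds for every $\beta<1/2$, and in particular for $\beta=1/3>\alpha-1/4$.

(b) The eigenvalues are of order $j^{-1-2H}$ (Bronski, 2003). Take $\alpha=H$ and $\beta=0$. ∎

Case (a) includes every Lévy process with a non-zero Gaussian part. It also includes stochastic integrals of a volatility $\sigma(u)\ge\sigma_0>0$ against an independent Brownian motion. Such an integral has the law of a semimartingale plus $\sigma_0$ times an independent Brownian motion.

## 7. A signal that restores consistency

We now consider $\beta<\alpha-1/4$. The signal will be a sum of finite-dimensional white noises whose levels are random. The random level makes the density nearly harmonic, and this prevents hubs.

### 7.1. Two lemmas

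The law of a random neighbour at mass $p$ is

$$\mu_p(F)=\frac1p\int\mu(F\cap B_p(x))\,\mu(dx).$$

The first lemma is a version of the argument of Stone (1977).

**Lemma 7.1.** *Suppose that there are no distance ties, $p_n\to0$, $np_n\to\infty$, and*

$$\mu_{p_n}(F)\le C\sqrt{\mu(F)}+o(1)$$

*uniformly over Borel sets $F$. Then the classifier with $k_n=\lceil np_n/2\rceil$ is consistent for every $\eta$.*

*Proof.* Given $X$, draw $X^*$ from $\mu(\cdot\mid B_{p_n}(X))$. Then $X^*$ has law $\mu_{p_n}$ and $\|X^*-X\|\to0$ in probability. By Lusin's theorem, $\eta$ agrees with a continuous $[0,1]$-valued function outside a set of measure at most $\delta$. Thus

$$\limsup_nE|\eta(X^*)-\eta(X)|\le\delta+C\sqrt\delta .$$

As $\delta$ is arbitrary, the expectation tends to zero.

With probability tending to one, the $k_n$ nearest neighbours $X_{(1)},\dots,X_{(k_n)}$ lie in $B_{p_n}(X)$. Therefore

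$$E\frac1{k_n}\sum_{i\le k_n}|\eta(X_{(i)})-\eta(X)|\le o(1)+\frac{np_n}{k_n}E|\eta(X^*)-\eta(X)|\longrightarrow0 .$$

The average $\hat\eta$ of the neighbours' labels differs from the average of the $\eta(X_{(i)})$ by at most $k_n^{-1/2}$ in $L^1$. The excess error is at most $2E|\hat\eta-\eta(X)|$, which tends to zero. ∎

Let $\omega_D$ be the volume of the unit ball in $\mathbb R^D$.

**Lemma 7.2.** *If $\rho:\mathbb R^D\to(0,\infty)$ is $\frac12$-Lipschitz, then for every $u'$,*

$$\int\frac{\mathbf 1\{|u-u'|\le\rho(u)\}}{\omega_D\,\rho(u)^D}\,du\le2 .$$

*Proof.* For a unit vector $e$, put $g(s)=s/\rho(u'+se)$. In polar coordinates, the integral is the average over $e$ of $\int_{\{g\le1\}}Dg(s)^D\,ds/s$. The function $s-\rho(u'+se)$ increases strictly to infinity, so $\{g\le1\}$ is an interval $[0,s_0]$. On this interval $\rho\ge s$, and almost everywhere

$$\frac{g'}g\ge\frac1s-\frac1{2\rho}\ge\frac1{2s}.$$

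The integral along the ray is at most $2\int_0^{s_0}Dg^{D-1}g'\,ds=2$. ∎

### 7.2. The construction at one scale

In place of (4.1), choose $q$ with

$$1+2\beta<q<\tfrac12+2\alpha. \tag{7.1}$$

Put $v=D^{-q}$ and define

$$\Gamma_D=\sqrt V\sum_{j\le D}g_jh_j ,$$

where $V$ is uniform on $[v,2v]$ and the $g_j$ are standard normal. These variables are independent of each other and of everything else. By (7.1),

$$E\|\Gamma_D\|_\beta^2\le2D^{1+2\beta-q}\longrightarrow0. \tag{7.2}$$

**Proposition 7.3.** *Assume (A1)–(A3) and (7.1). Let $S_0$ be square-integrable and independent of $W$, with values in the span of finitely many $h_j$. Let $0<\varepsilon\le1/20$, and let $\mu$ be the law of $S_0+\Gamma_D+W$. For all large $D$ there are $p\in(0,\varepsilon]$ and a set $G$ with $\mu(G^c)\le23\varepsilon$ such that*

$$J(x')=p^{-1}\mu\{x\in G:\ x'\in B_p(x)\}$$

*satisfies $\|J\|_{L^2(\mu)}\le64$.*

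*Proof.* Write an observation as $(u,w)$, where $u\in\mathbb R^D$ consists of the first $D$ coordinates. For large $D$ the two parts are independent and $w$ is pure noise. The first part is $U=U_0+\Gamma_D$, with $U_0$ independent of $\Gamma_D$. Let $f$ be the density of $U$, and put $\ell=\sqrt{vD}$.

*Step 1: a mean value inequality.* The substitution $s=|u|^2/V$ shows that $\Gamma_D$ has density

$$g(u)=\frac1v\int_v^{2v}\frac{e^{-|u|^2/(2V)}}{(2\pi V)^{D/2}}\,dV=c_D|u|^{2-D}\,P\Bigl(\frac{|u|^2}{2v}\le\chi^2_{D-2}\le\frac{|u|^2}v\Bigr),$$

where $c_D$ does not depend on $u$. For large $D$, the last probability is at least $1/2$ throughout the annulus

$$\mathcal A_\varepsilon=\{u:\ (1+\varepsilon)\ell\le|u|\le(\sqrt2-\varepsilon)\ell\}.$$

The function $|u|^{2-D}$ is harmonic there. So for $u\in\mathcal A_{2\varepsilon}$ and $r\le\varepsilon\ell$, the average of $g$ over $B(u,r)$ is at least $g(u)/2$.

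Convolving with the law of $U_0$, we find that the average of $f$ over any ball $B(u,r)$ with $r\le\varepsilon\ell$ is at least $\frac12f(u)P(\Gamma_D\in\mathcal A_{2\varepsilon}\mid U=u)$. Moreover, $P(\Gamma_D\notin\mathcal A_{2\varepsilon})\to(4+4\sqrt2)\varepsilon<10\varepsilon$. By Markov's inequality, outside a set of $u$ of probability at most $20\varepsilon$,

$$\int_{B(u,r)}f\ge\tfrac14f(u)\,\omega_Dr^D\quad\text{for all }r\le\varepsilon\ell. \tag{7.3}$$

*Step 2: the size and slope of $f$.* Since $V\ge v$, the density $f$ is a convolution with $N(0,vI)$, and Appendix A.3 applies. In particular $f\le f_0=(2\pi v)^{-D/2}$ and

$$E\log\frac{f_0}{f(U)}\le\frac12\sum_{j\le D}\log\frac{e\,EU_j^2}v .$$

We have $EU_j^2\le3v$ for all but $O(D^{q/(1+2\alpha)})$ indices. Each exceptional index contributes $O(\log D)$. Since $q<1+2\alpha$, the right-hand side is at most $2D$ for large $D$. Also $E|\nabla\log f(U)|^2\le D/v$. Hence, outside a set of probability at most $2\varepsilon$,

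$$f(u)\ge f_0e^{-2D/\varepsilon},\qquad|\nabla\log f(u)|^2\le D/(\varepsilon v). \tag{7.4}$$

Let $G_1$ be the set on which (7.3) and (7.4) hold.

*Step 3: a Lipschitz radius.* Put

$$\rho_0=\varepsilon e^{-2/\varepsilon}\ell,\qquad p=f_0\omega_D\rho_0^D/16,\qquad\rho(u)=\rho_0\{f_0/f(u)\}^{1/D}\quad(u\in G_1).$$

On $G_1$ we have $\rho_0\le\rho\le\varepsilon\ell$ and

$$f(u)\,\omega_D\rho(u)^D=16p. \tag{7.5}$$

Since $\omega_D\le(2\pi e/D)^{D/2}$, we have $p\to0$ as $D\to\infty$.

Let $u_1,u_2\in G_1$ be at distance $d$. The convexity of $\log f+|u|^2/(2v)$, applied at each of the two points, gives

$$|\log f(u_1)-\log f(u_2)|\le d\sqrt{D/(\varepsilon v)}+d^2/(2v).$$

If $d\le2\varepsilon\ell$, it follows that

$$|\rho(u_1)-\rho(u_2)|\le\frac{\varepsilon\ell}D|\log f(u_1)-\log f(u_2)|\le(\sqrt\varepsilon+\varepsilon^2)d\le d/2 .$$

If $d>2\varepsilon\ell$, the bound $d/2$ follows from $\rho\le\varepsilon\ell$. We extend $\rho$ to a $\frac12$-Lipschitz function on $\mathbb R^D$ with values at least $\rho_0$, by taking $\inf_{u_1\in G_1}\{\rho(u_1)+|u-u_1|/2\}$.

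*Step 4: the remaining coordinates.* These add an almost constant amount to the squared distance. This is the geometric representation of Hall et al. (2005), applied to the trailing eigenvalues as in Nakayama (2026, Lemma 3.1).

For independent $w,w'$, put $\Theta=2\sum_{j>D}\lambda_j$ and $\zeta=\|w-w'\|^2-\Theta$. By (A1) and (A2),

$$E\zeta^2\le\tau^2:=\sum_{j>D}E(w_j-w_j')^4\le CD^{-1-4\alpha}.$$

Put $t=D/\rho_0^2$, which is a constant multiple of $D^q$. By (7.1), $t\tau\to0$. Hence the set $G_2=\{w:P(\zeta\le1/t\mid w)\ge1/2\}$ has probability at least $1-\varepsilon$ for large $D$. Let $G=G_1\times G_2$, so that $\mu(G^c)\le23\varepsilon$.

For $x=(u,w)\in G$, consider the ball about $x$ with squared radius $\rho(u)^2+\Theta$. It contains every $(u',w')$ with $\zeta\le1/t$ and $|u-u'|^2\le(1-1/D)\rho(u)^2$. By (7.3) and (7.5), its mass is at least

$$\tfrac12\cdot\tfrac14\cdot16p\,(1-1/D)^{D/2}\ge p .$$

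It therefore contains $B_p(x)$ up to a null set.

*Step 5: the bound on $J$.* Put $\zeta^-=\max(-\zeta,0)$. For fixed $w,w'$, the function $\tilde\rho=(\rho^2+\zeta^-)^{1/2}$ is $\frac12$-Lipschitz and satisfies $(\tilde\rho/\rho)^D\le e^{t\zeta^-/2}$. By Step 4, (7.5) and Lemma 7.2, almost everywhere,

$$J(u',w')\le16\,E_w\int\frac{\mathbf 1\{|u-u'|\le\tilde\rho(u)\}}{\omega_D\,\rho(u)^D}\,du\le32\,E_we^{t\zeta^-/2}.$$

Jensen's inequality and Appendix A.2 give, for large $D$,

$$\|J\|_{L^2(\mu)}^2\le32^2(1+Ee^{-t\zeta})\le32^2\bigl(1+e^{t^2\tau^2/2}\bigr)\le64^2 .\qquad∎$$

### 7.3. Consistency

**Theorem 7.4.** *Assume (A1)–(A3) and $0\le\beta<\alpha-1/4$. There are a signal $S$ satisfying (S), with $E\|S\|_\beta^2\le1$, and a sequence $k_n\to\infty$ with $k_n/n\to0$, such that the $k_n$-NN classifier for $X=S+W$ is consistent for every $\eta$. The same holds when $k$ minimizes the error on an independent validation sample of size $n$.*

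*Proof.* Put $\varepsilon_i=1/(20i)$ and $X^{(0)}=W$. We construct $X^{(i)}=X^{(i-1)}+\Gamma_{D_i}$ recursively, with independent summands, together with numbers $\delta_i>0$.

At stage $i$, choose $D_i$ so large that Proposition 7.3 applies with $\varepsilon_i$ and

$$(E\|\Gamma_{D_i}\|_\beta^2)^{1/2}\le2^{-i}\min(1,\delta_1,\dots,\delta_{i-1}). \tag{7.6}$$

This is possible by (7.2). Let $p_i$, $G^{(i)}$ and $J_i$ be given by the proposition.

To choose $\delta_i$, consider any perturbation $X=X^{(i)}+\Delta$ with $E\|\Delta\|^2\le\delta^2$. Let primes denote independent copies of the pair $(X^{(i)},\Delta)$. The rank of $X'$ from $X$ is

$$R=P(\|X''-X\|\le\|X'-X\|\mid X,X').$$

Define $R_i$ in the same way from the unperturbed variables. The two distance comparisons can disagree only if

$$\bigl|\|X''^{(i)}-X^{(i)}\|-\|X'^{(i)}-X^{(i)}\|\bigr|\le2\|\Delta\|+\|\Delta'\|+\|\Delta''\| .$$

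The left-hand side is almost surely positive by Lemma 2.1. So $E|R-R_i|\to0$ as $\delta\to0$, uniformly over the perturbations. Since $R_i$ is uniform on $[0,1]$, we can choose $\delta_i$ such that $\delta\le\delta_i$ implies

$$P(R\le p_i<R_i)\le\varepsilon_ip_i. \tag{7.7}$$

Now put $S=\sum_i\Gamma_{D_i}$ and $X=S+W$. By (7.6), $E\|S\|_\beta^2\le1$ and $E\|X-X^{(i)}\|^2\le\delta_i^2$ for every $i$. For a Borel set $F$, (7.7) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mu_{p_i}(F)&=p_i^{-1}P(R\le p_i,\ X'\in F)\\
&\le\varepsilon_i+P(X^{(i)}\notin G^{(i)})+E\bigl[J_i(X'^{(i)})\mathbf 1_F(X')\bigr]\\
&\le24\varepsilon_i+64\sqrt{\mu(F)}.
\end{aligned}
$$

Choose $i(n)\to\infty$ so slowly that $np_{i(n)}\to\infty$, and apply Lemma 7.1.

Finally, by Hoeffding's inequality and a union bound over $k\le n$, the expected error after validation exceeds that of $k_n$ by at most $O(\sqrt{\log n/n})$. ∎

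**Remark 7.5.** Conditions (4.1) and (7.1) compare the same two quantities. A signal of smoothness $\beta$ can spread a variance of about $D^{-1-2\beta}$ over each of $D$ coordinates. The squared norm of the noise beyond those coordinates fluctuates by about $D^{-1/2-2\alpha}$. The two have the same order exactly when $\beta=\alpha-1/4$. A gap of $1/4$ also governs the equivalence of mixed fractional Brownian motion to Brownian motion (Cheridito, 2001).

## 8. The case without a signal

When $S=0$, we can drop (A3) and classify all score distributions.

**Theorem 8.1.** *Assume (A1) and (A2), and let $X=W$. If $\nu$ is uniform on $\{-1,1\}$, the classifier is consistent for every $\eta$ whenever $k_n\to\infty$ and $k_n/n\to0$. For every other $\nu$, the conclusions of Theorem 5.1 hold.*

*Proof.* Under (A3), apply Theorem 5.1. It remains to treat two-point laws. Let $z^*$ be an atom of mass $\pi\le1/2$. For $x$ in the support of $\mu$, Lévy's theorem again excludes distance ties.

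(i) Suppose that $\pi=1/2$, so that $\nu$ is uniform on $\{-1,1\}$. Changes of signs of coordinates are isometries that preserve $\mu$ and act transitively on its support. Hence $R(x,x')=R(x',x)$, and so $\mu_p=\mu$. Apply Lemma 7.1 with $p_n=2k_n/n$.

(ii) Suppose that $\pi<1/2$. Take every $K_j$ to be the support of $\nu$. These sets have the properties in Lemma 3.1, so Lemma 3.2 applies. Define $T_D$ and $\mathcal T$ as in Theorem 4.1, with $\theta=1/4$ and $\phi(z)=\mathbf 1\{z=z^*\}-\pi$.

Let $d$ be the distance between the two atoms and put $s_j=e^{-t\lambda_jd^2}$. Define

$$f_1(s)=\frac{\pi}{\pi+(1-\pi)s},\qquad f_2(s)=\frac{\pi s}{1-\pi+\pi s}.$$

For $x$ in the support, $Q_{t,x}(z_j=z^*)$ equals $f_1(s_j)$ if $z_j(x)=z^*$, and $f_2(s_j)$ otherwise. Rearranging gives

$$E_{Q_{t,x}}\phi(z_j)=-\frac{\pi(1-\pi)(1-2\pi)s_j(1-s_j)}{\{\pi+(1-\pi)s_j\}(1-\pi+\pi s_j)}+\{f_1(s_j)-f_2(s_j)\}\phi(z_j(x)).$$

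Take $D=\lceil t^{1/(1+2\alpha)}\rceil$. For large $t$ and $D<j\le2D$, the numbers $s_j$ stay in a fixed compact subset of $(0,1)$. The first term is therefore at most $-c$.

The coefficients $f_1(s_j)-f_2(s_j)$ lie in $[0,1]$ and are monotone in $j$. By Abel summation and the strong law of large numbers, the second terms sum to $o(D)$ for almost every $x$. Hoeffding's inequality then gives $Q_{t,x}(\mathcal T)\le e^{-cD}$ for all large $t$.

Step 3 of the proof of Theorem 4.1 now proves (4.3) with $A=\mathcal T^c$. Remark 5.2 completes the proof. ∎

## 9. Concluding remarks

The failure of nearest neighbours in Hilbert space is not specific to Gaussian measures. Under (A1)–(A3), noise causes it for every signal that is less than a quarter of a derivative rougher than the noise, and a rougher signal can prevent it. Table 1 compares the two regimes.

**Table 1.** The two sides of the threshold under (A1)–(A3).

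| Feature | $\beta>\alpha-1/4$ | $0\le\beta<\alpha-1/4$ |
|---|---|---|
| signals covered | every signal satisfying (S) | the signal of Theorem 7.4 |
| law of a neighbour | concentrates on a rare set | asymptotically avoids rare sets, along selected scales |
| deterministic $k_n=o(n)$ | error near one on some labelling | one sequence is consistent for all $\eta$ |
| validated $k$ | error at least nearly $1/2$ on some labelling | consistent for all $\eta$ |

The following questions are not settled here.

(i) Neither Theorem 5.1 nor Theorem 7.4 covers the boundary $\beta=\alpha-1/4$.

(ii) Theorem 7.4 uses a particular sequence $k_n$, or validation. We do not know how rough a signal must be for all sequences with $k_n\to\infty$ and $k_n/n\to0$ to be consistent.

(iii) Our proofs use the Hilbert norm and the independence of signal and noise. Other norms and state-dependent noise require further arguments.

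## Appendix A. Mathematical tools

**A.1. Lévy's theorem** (Lévy, 1931). Let $\sum_j\xi_j$ be an almost surely convergent series of independent real random variables. Its distribution has no atoms if and only if $\prod_j\max_aP(\xi_j=a)=0$.

**A.2. Tail bounds** (see Boucheron et al., 2013).

- *Hoeffding.* If $T$ is a sum of $D$ independent variables bounded in absolute value by $K$, then each of $P(T-ET\ge s)$ and $P(T-ET\le-s)$ is at most $\exp\{-s^2/(2DK^2)\}$.
- *Chernoff.* If $N$ is binomial with mean $m$, then $P(N\le m/2)\le e^{-m/8}$, and $P(N\ge s)\le(em/s)^s$ for $s\ge m$.
- *Non-negative summands.* If $\xi_j\ge0$ are independent with $\sum_jE\xi_j<\infty$, then for $t\ge0$,
$$E\exp\Bigl\{-t\sum_j(\xi_j-E\xi_j)\Bigr\}\le\exp\Bigl(\frac{t^2}2\sum_jE\xi_j^2\Bigr).$$
This follows from $e^{-s}\le1-s+s^2/2$ for $s\ge0$.

**A.3. Gaussian convolutions.** Let $f$ be the density of $U=U'+\sqrt v\,Z$ in $\mathbb R^D$, where $Z$ is standard normal and independent of the square-integrable vector $U'$.

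- We have $f\le(2\pi v)^{-D/2}$.
- The function $\log f(u)+|u|^2/(2v)$ is the logarithm of a Laplace transform, and so is convex.
- We have $\nabla\log f(U)=-E(Z\mid U)/\sqrt v$, and hence $E|\nabla\log f(U)|^2\le D/v$.
- Comparison with a product of centred normal densities gives $-E\log f(U)\le\frac12\sum_j\log(2\pi e\,EU_j^2)$.
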